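# The Optimal Order for Approximating Distances on a Surface by a Mesh is 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances on a smooth closed manifold of dimension $k\ge2$ are commonly approximated by distances on a mesh, with an error of order $h^2$ in the mesh size $h$. We show that, for well-shaped quasi-uniform meshes, the best possible order is $5/2$. The edge lengths of any such mesh that approximates the manifold can be adjusted so that all distances are correct to within $O(h^{5/2}\sqrt{\log(1/h)})$. Conversely, on every manifold that is not flat, every such mesh errs by at least a constant multiple of $h^{5/2}$, whatever its combinatorics and edge lengths. It follows that mesh-based estimators of distances, which are minimax optimal on $C^2$ submanifolds, cannot be minimax optimal on $C^3$ submanifolds.

## 1 Introduction

Shortest paths on a curved surface are usually computed by replacing the surface with a mesh of flat simplexes. This is standard in computational geometry, where exact algorithms for polyhedral surfaces go back to [12], and it underlies Regge calculus [13]. In statistics, Arias-Castro and Chau [2] showed that a mesh built from a sample estimates the distances on an unknown $C^2$ submanifold at the minimax rate. Their lower bound comes from the uncertainty about the submanifold. This paper determines how accurate a mesh can be when that uncertainty is not the limiting factor.

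### 1.1 Known error bounds

Let $(M,g)$ be a closed, connected, $C^\infty$ Riemannian manifold of dimension $k\ge2$, with distance $d_M$. A *mesh* $P$ is a finite connected simplicial complex, pure of dimension $k$, with edge lengths that make each simplex Euclidean. Its shortest-path distance is denoted $d_P$. We call $P$ *$(h,A)$-regular* if its edges have length at most $Ah$ and its $k$-simplexes have altitudes at least $h/A$.

A *$\delta$-approximation* is a map $f:P\to M$ that has $\delta$-dense image and changes no distance by more than $\delta$. Let $\operatorname{err}(P)$ be the infimum of the $\delta$ for which one exists. Up to a factor of 2, this is the Gromov–Hausdorff distance between $P$ and $M$.

For some $A$ and all small $h$, there is an $(h,A)$-regular mesh with
$$\operatorname{err}(P)\le Ch^2. \tag{1.1}$$
One may take the Delaunay triangulation of Boissonnat, Dyer and Ghosh [5] with geodesic edge lengths, whose distortion is bounded in [9, Th 3]. One may also take the tangential Delaunay complex [4, Th 7.16 and 8.18], which is the choice made in [2].

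We know of no better bound than (1.1) for any curved manifold, including the round sphere. Huberman, Bracha and Kimmel [10] argue that exact distances on an inscribed mesh are at best second-order accurate, and they give up polyhedral distances in order to obtain a higher order numerically.

### 1.2 The optimal order

We show in Theorem 3.1 that the edge lengths of any regular mesh satisfying (1.1) can be adjusted so that
$$\operatorname{err}(P)\le Ch^{5/2}\sqrt{\log(1/h)}. \tag{1.2}$$
We show in Theorem 4.1 that, unless $M$ is flat, every $(h,A)$-regular mesh with $h$ small satisfies
$$\operatorname{err}(P)\ge c\,h^{5/2}. \tag{1.3}$$
The lower bound holds for each individual manifold, and the exponent is the same in every dimension.

Here is the reason for the exponent. A geodesic crosses about $1/h$ simplexes and picks up an error of order $h^3$ in each. We obtain (1.2) by making these errors behave like independent centered variables. For (1.3), the curvature of a mesh sits on its faces of codimension two, so its metric oscillates at frequency $1/h$. Integration along geodesics damps such oscillations, in mean square, by no more than a factor $h^{1/2}$.

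The main difficulty is that distances are not linear in the metric, since shortest paths can weave around the singular faces. We bound the gain from weaving by the curvature of the mesh, and that curvature by the integrals along geodesics. The two estimates close exactly at the exponent $5/2$.

**Remark 1.1.** Several tools are borrowed. Gaining half an order by randomization, with a matching Fourier lower bound, is familiar from discrepancy theory [3] and from approximation by zonotopes [6]. Angle defects and their linearization come from Regge calculus [13, 7, 8]. The linearization of distances by the X-ray transform comes from boundary rigidity [14, 15]. The function $\chi$ in Section 2.4 is a corrector in the sense of homogenization theory.

### 1.3 Application: saturation of mesh-based estimators

Aamari, Berenfeld and Levrard [1] showed that $n$ random points on a $C^q$ submanifold allow its distances to be estimated at the rate $(\log n/n)^{q/k}$. Meshes attain this rate for $q=2$ [2]. They cannot attain it for $q\ge3$, even if an oracle chooses the mesh.

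**Corollary 1.2.** *If $M$ is not flat, there is $c=c(M,A)>0$ such that every $(h,A)$-regular mesh with $h\le c$ and at most $n$ vertices has $\operatorname{err}(P)\ge c\,n^{-5/(2k)}$.*

*Proof.* The vertices are $Ah$-dense in $P$, so a volume count in $M$ gives $Ah+2\operatorname{err}(P)\ge cn^{-1/k}$. Now use (1.3). ∎

### 1.4 Content

Section 2 collects deterministic estimates used in both directions. Section 3 proves (1.2), and Section 4 proves (1.3). Section 5 lists what remains open.

## 2 Preliminaries

By Nash's theorem we take $M\subset\mathbb R^N$, and we let $\pi$ be the metric projection onto $M$. Constants depend only on $M$ and $A$ unless stated otherwise, and $h$ is always small enough. We fix a small $r_0\le1$ such that balls of radius $10r_0$ are strongly convex and carry Fermi coordinates.

Faces of codimension one and two are called *facets* and *hinges*. A *Regge tensor* is a quadratic form that is constant on each $k$-simplex, such that any two simplexes induce the same form on their common face. It is determined by its values on the edge vectors, which may be prescribed freely. The metric $g_P$ of a mesh is an example.

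### 2.1 Placements

Assign a point $x_a\in M$ to each vertex $a$ of a regular mesh. Extend this to a map $L:P\to\mathbb R^N$ that is affine on simplexes, and put $H=\pi\circ L$. We call $(x_a)$ a *placement* if $H$ is a homeomorphism onto $M$. Its *strain* is the largest relative difference between the length of an edge $ab$ and $|x_a-x_b|$.

**Lemma 2.1.** *For each $\theta>0$ there is $\theta'>0$ with the following property. If $P$ is $(h,A)$-regular, $h\le\theta'$, and $f$ is a $\theta'h$-approximation, then $x_a=f(a)$ is a placement with strain at most $\theta$.*

*Proof.* Consider a sequence of meshes with $h\to0$ and $o(h)$-approximations $f$, and choose a base vertex in each. Rescale by $1/h$, and read $f$ and $H$ in normal coordinates at the image of the base vertex.

The barycenters of the $k$-simplexes are $c$-separated. By packing in $M$, each ball of fixed radius meets a bounded number of simplexes. Along a subsequence, the pointed complexes and their edge lengths therefore converge to a locally finite complex $P_\infty$, and $f$ converges to an isometry of $P_\infty$ onto $\mathbb R^k$. Inside each $k$-simplex this isometry is locally, hence globally, a rigid motion. It thus identifies $P_\infty$ with a straight triangulation of $\mathbb R^k$.

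On any fixed ball, the strain then tends to zero and $H$ tends to the identity in $C^1$ on each simplex. So $H$ is eventually injective and open on that ball. The base vertices were arbitrary, and points with the same image under $H$ are at bounded rescaled distance. Hence $H$ is eventually injective and open everywhere, and so is a homeomorphism. ∎

From now on, $\epsilon\in[h^2,c]$ denotes a bound on the strain of a given placement. We identify $P$ with $M$ through $H$ and write
$$g_P=g+w,\qquad \int_\gamma w:=\int w(\dot\gamma,\dot\gamma)\,dt .$$
The simplexes $L(\sigma)$ lie within $O(h^2)$ of $M$ and make an angle $O(h)$ with it. Hence $|w|\le C\epsilon$ and $|d_P-d_M|\le C\epsilon\, d_M$.

### 2.2 Straightening the mesh along a geodesic

Let $\gamma$ be a unit-speed geodesic and let $\ell\in[h,r_0]$. Let $\varphi=(t,z)\in\mathbb R\times\mathbb R^{k-1}$ be Fermi coordinates along $\gamma$, in which $g=\mathrm I+O(|z|^2)$. Let $\Phi$ be the map that is affine on simplexes and agrees with $\varphi$ at the vertices. Put
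$$T=\{-10Ah\le t\le\ell+10Ah,\ |z|\le10Ah\}.$$

**Lemma 2.2.** *On the $h$-neighborhood of $T$ we have $\Phi\circ\varphi^{-1}=\mathrm{id}+X$, where $|X|\le Ch^3$ and $\operatorname{Lip}X\le Ch^2$. Thus $\Phi$ identifies a subset of $P$ with $T$. In this chart the simplexes are straight, and $g_P=\mathrm I+\beta$ for a Regge tensor $\beta$ with $|\beta|\le C\epsilon$.*

*Proof.* For $v\in T_xM$ we have $\pi(x+v)=\exp_xv+O(|v|^3)$, and the Christoffel symbols vanish on $\gamma$. So at points of $\gamma$, the second derivative of $\varphi\circ\pi$ vanishes on vectors tangent to $M$. It is therefore $O(h)$ along each nearby simplex $L(\sigma)$. The bounds on $X$ are then the usual bounds for affine interpolation.

It follows that $\mathrm{id}+X$ is injective on the convex neighborhood and that its image contains $T$. Finally, $|\varphi(x_a)-\varphi(x_b)|=(1+O(h^2))|x_a-x_b|$ on each edge, which bounds $\beta$. ∎

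### 2.3 Angle defects

The *angle defect* $\kappa_F$ of a hinge $F$ is $2\pi$ minus the sum of the dihedral angles of $P$ at $F$.

Work in the chart $\Phi$. When a facet is crossed in the direction of its unit normal $\nu$, the jump of $\beta$ vanishes on the facet. It therefore has the form $[\beta]=\mu\otimes\nu+\nu\otimes\mu$. Attach to the crossing the matrix
$$\omega=\mu\otimes\nu .$$
It is $O(\epsilon)$, and it changes sign when the crossing is reversed.

Now go once around a hinge $F$. In each facet crossed, let $\tau$ be the unit vector orthogonal to $F$ that points into the facet. Put $\kappa'_F=\frac12\sum[\beta](\tau,\nu)$. The following is the linearized Regge calculus of [8], in the form that we need.

**Lemma 2.3.**

(a) *We have $\kappa_F=\kappa_F'+O(\epsilon^2)$. In particular, $\kappa_F=O(\epsilon)$.*

(b) *The sum of the matrices $\omega$ around $F$ has operator norm $|\kappa'_F|$.*

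(c) *Let $\phi$ be smooth and radial about a point of $F$, and supported in a ball that meets only simplexes containing $F$. Then*
$$\int\big\langle\beta,\ \nabla^2\phi-(\operatorname{tr}\nabla^2\phi)\,\mathrm I\big\rangle=2\kappa'_F\int_F\phi .$$

*Proof.* (a) Up to $O(\epsilon^2)$, a dihedral angle is computed with the restriction of $\mathrm I+\beta$ to the plane $F^\perp$. In that plane, the map $\mathrm I+\beta/2$ turns the ray $\tau$ by $\frac12\beta(\tau,\nu)+O(\epsilon^2)$. Sum over the two sides of every wedge.

(b) The jumps of $\beta$ sum to zero, so $\sum\omega$ is skew. It annihilates the vectors parallel to $F$, because each $\nu$ is orthogonal to them. Its one independent entry, in the plane $F^\perp$, is $\pm\frac12\sum\mu\cdot\tau=\pm\kappa'_F$.

(c) By symmetry, the integral of $\nabla\phi$ over a facet is $-\tau\int_F\phi$. By the divergence theorem, the integral of $\nabla^2\phi$ over the wedge between two successive facets is $(\tau_1\otimes\nu_1-\tau_2\otimes\nu_2)\int_F\phi$, which is traceless. Sum over the wedges. ∎

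### 2.4 Distances in a tube

On $T$, define
$$\chi(t,z)=\frac12\int_0^t\beta_{tt}(s,z)\,ds .$$
This function is piecewise affine. It is also continuous: when a line in the direction $\partial_t$ runs inside a face, all simplexes containing that face have the same $\beta_{tt}$.

For $\eta\in[h^2,h]$, put $z_0=0$ and $z_i=\eta e_i/2$ for $1\le i\le k-1$. Let $S(\eta)$ be the sum of $|\kappa_F|$ over the hinges within distance $2\eta$ of $\gamma([-h,\ell+h])$. Let $\gamma_z(s)=\varphi^{-1}(s,z)$.

**Lemma 2.4.**

(a) *For all $t,t'$ and almost every $z$,*
$$|\nabla_z\chi(t,z)-\nabla_z\chi(t',z)|\le C\epsilon(1+|t-t'|/h).$$
*In particular, $|\nabla\chi|\le C\epsilon\ell/h$ on $T$.*

(b) *If $\epsilon\le h$ and $t\in[0,\ell]$, then for almost every $|z|\le\eta$,*
$$|\nabla_z\chi(t,z)|\le C\Big(\eta^{-1}\max_i|\chi(t,z_i)|+S(\eta)+\epsilon\Big).$$

(c) *For $t\in[0,\ell]$ and $|z|\le h$,*
$$\frac12\int_{\gamma_z[0,t]}w=\chi(t,z)+O(h\epsilon+\ell|z|^2).$$

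*Proof.* A generic line in the direction $\partial_t$ crosses a facet at a time whose $z$-gradient is $-\nu_z/\nu_t$, and $\beta_{tt}$ jumps there by $2\mu_t\nu_t$. Hence
$$\nabla_z\chi(t,z)=\sum\mu_t\nu_z=\sum\omega_{tz}, \tag{2.1}$$
where the sum is over the crossings from $(0,z)$ to $(t,z)$. This gives (a).

For (b), consider the rectangle $[0,t]\times[z,z']$ with $z,z'$ generic in the ball of radius $\eta$. By (a), we may move its two ends slightly at a cost $C\epsilon$. It then misses the faces of codimension three, and meets each hinge at most once, transversally and in its interior.

The sum of $\omega$ along the boundary of the rectangle equals the total of the sums around the hinges it meets, since all other crossings cancel in pairs. The two ends contribute $O(\epsilon)$, and there are $O(1/h)$ hinges. By (2.1) and Lemma 2.3,
$$|\nabla_z\chi(t,z)-\nabla_z\chi(t,z')|\le S(\eta)+C\epsilon+C\epsilon^2/h .$$
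Comparing the gradient with the difference quotients between $z_0$ and the $z_i$ gives (b).

For (c), the curve $\gamma_z$ reads $(s,z)+X(s,z)$ in the chart $\Phi$. For almost every $s$,
$$w(\dot\gamma_z,\dot\gamma_z)=2\dot X_t+\beta_{tt}+O(h^2\epsilon+|z|^2).$$
By (a), the derivative of $\chi$ along this curve is $\frac12\beta_{tt}+O(h\epsilon)$. Integrate, and use $|X|\le Ch^3$. ∎

Where $|\nabla_z\chi|\le G$, the terms in $\beta_{tt}$ cancel in the norm of $d(t+\chi)$, leaving
$$|d(t+\chi)|_{g_P}\le1+C(G+\epsilon)^2. \tag{2.2}$$
This bounds the lengths of paths from below. Let $G(t)$ be the essential supremum of $|\nabla_z\chi|$ on the tube $[-h,t+h]\times\{|z|\le\eta\}$.

**Lemma 2.5.** *There are constants $B_0\ge1$ and $C$ with the following property. Suppose $|d_P-d_M|\le\delta$ everywhere, with $\delta\ge h^3$. Let $B\ge B_0$ satisfy $B\ell\le1$ and $\eta:=B\sqrt{\delta\ell}\le h$. Then for $p=(0,z)$ and $q=(t,z)$, with $t\in[0,\ell]$ and $|z|\le\eta/2$,*
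$$|d_P(p,q)-t|\le C\delta,\qquad 0\le t+\chi(t,z)-d_P(p,q)\le C\ell\,(G(t)+\epsilon)^2 .$$

*Proof.* A minimizing geodesic of $M$ between two points of the tube stays within $C\eta$ of $\gamma$, by smooth dependence on the endpoints. So on the tube, $d_P$ differs from the Euclidean distance by $O(\delta+h^3+\eta^2\ell)$. This is at most $C_1\delta$, with $C_1$ independent of $B$, which gives the first bound.

A point $y$ on the boundary of the tube satisfies
$$|p-y|+|y-q|-t\ge\eta^2/(3\ell)=B^2\delta/3 .$$
If $B_0^2>9C_1$, a shortest path of $P$ from $p$ to $q$ therefore stays inside the tube. Then (2.2) gives the last inequality. The remaining inequality holds because the segment $[p,q]$ has length at most $t+\chi(t,z)$. ∎

## 3 Meshes of order 5/2

### 3.1 Metric approximation by a random mesh

**Theorem 3.1.** *Given $M$, $A$ and $\theta>0$, there are $c,C>0$ with the following property. Let $P_0$ be an $(h,A)$-regular mesh with $h\le c$ and $\operatorname{err}(P_0)\le ch$. By changing each edge length by a factor in $[1-\theta,1+\theta]$, one can obtain an $(h,2A)$-regular mesh $P$ and a homeomorphism $H:P\to M$ such that*
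$$|d_P(x,y)-d_M(Hx,Hy)|\le Ch^{5/2}\sqrt{\log(1/h)},\qquad\forall x,y\in P .$$

In this section constants may also depend on $\theta$, and $\delta_0=h^{5/2}\sqrt{\log(1/h)}$. The theorem rests on the following construction.

**Proposition 3.2.** *There is a random $(h,2A)$-regular mesh $P$, obtained from $P_0$ by such a change of edge lengths, with a placement of strain $O(h^2)$ and the following property. For each $K$ there is $C$ such that, for any fixed $\gamma$, $\ell\in[h,r_0]$, $t\in[0,\ell]$, $|z|\le h$ and $\eta\in[h^2,h]$, with probability at least $1-h^K$,*
$$\Big|\int_{\gamma_z[0,t]}w\Big|\le C\delta_0,\qquad S(\eta)\le C\big(\eta\ell+h^2\log(1/h)\big). \tag{3.1}$$

*Proof of Theorem 3.1.* Fix an $h^3$-net of $M$. Consider all geodesics of length $\ell\in[h,r_0]$ between net points, all $\eta=2^{-i}h\in[h^2,h]$, the associated points $z_i$, and all multiples $t$ of $h$ in $[0,\ell]$. The number of cases is polynomial in $1/h$, so some realization satisfies (3.1) in all of them. Fix this realization, and take $\epsilon=Ch^2$.

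By Lemma 2.4(c) and $|\partial_t\chi|\le Ch^2$, we have $|\chi(t,z_i)|\le C(\delta_0+\ell|z_i|^2)$ for all $t\in[0,\ell]$. Lemma 2.4(a,b) then gives
$$G(\ell)\le C\big(\delta_0/\eta+\eta\ell+h^2\log(1/h)\big).$$

Let $\delta=\sup|d_P-d_M|$, so that $\delta\le Ch^2$. We may assume $\delta\ge\delta_0$. Let $r\le r_0$ be a small constant, and let $p,q$ be net points at distance $\ell\in[h,r]$. Choose $B\in[B_0,2B_0]$ so that $\eta=B\sqrt{\delta\ell}$ is one of the dyadic values above. Lemma 2.5 with $z=0$ yields
$$|d_P(p,q)-d_M(p,q)|\le C\delta_0+C\ell(G(\ell)+\epsilon)^2\le C(\delta_0+r^4\delta),$$
with $C$ independent of $r$.

The same bound is trivial at distances below $h$, so it extends to all pairs of points within distance $r/2$. Cutting shortest paths of either metric into $O(1/r)$ pieces gives $\delta\le C(\delta_0/r+r^3\delta)$. It remains to choose $r$ with $Cr^3\le1/2$. ∎

The rest of this section proves Proposition 3.2.

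### 3.2 Moving the vertices

Lemma 2.1 gives a placement of $P_0$ with small strain, and a corresponding map $H_0$. We move its vertices at random on a range of scales. For a small constant $\alpha>0$, let
$$h_j=2^jh,\qquad s_j=\alpha h_j/j^2,\qquad 1\le j\le J,$$
where $J$ is the first index with $s_J\ge h^{1/2}$. Put $s_0=h$. Note that $\sum_{i\le j}s_i\le Cs_j$.

Let $\mathcal N_j$ be a maximal $h_j$-separated subset of $M$. For $p\in\mathcal N_j$, let $\rho_{j,p}$ be a smooth cutoff that equals 1 on $B(p,R'h_j)$, is supported in $B(p,2R'h_j)$, and has $i$th derivatives $O(h_j^{-i})$. The constant $R'$ is fixed below, independently of $\alpha$.

Let $U_{j,p}\in T_pM$ be independent, with densities $f_j(u)=s_j^{-k}f_*(u/s_j)$. Here $f_*$ is a smooth radial density supported in the unit ball. Define
$$\Theta_j(x)=\pi\Big(x+\sum_p\rho_{j,p}(x)U_{j,p}\Big),\qquad \Theta_{>j}=\Theta_J\circ\dots\circ\Theta_{j+1}.$$
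As a map into $\mathbb R^N$, $\Theta_j-\mathrm{id}$ is $O(s_j)$ and has Lipschitz constant $O(\alpha/j^2)$. Its second derivative is $O(1/h_j)$. Consequently,
$$\operatorname{Lip}(\Theta_{>j}-\mathrm{id})\le C\alpha,\qquad |D^2\Theta_{>j}|\le C/h_j, \tag{3.2}$$
with $C$ independent of $\alpha$.

Move every vertex by $\Theta_{>0}$, so that the finest scale acts first. From here on, $x_a$, $L$ and $H$ refer to the new positions. For small $\alpha$, the chords change by a small relative amount, and $H\circ H_0^{-1}-\mathrm{id}$ has a small Lipschitz constant. So $H$ is injective, and hence is a homeomorphism.

### 3.3 Correcting the edge lengths

The new chord lengths define a metric $g+w^0$ with $|w^0|\le Ch^2$. We now remove the local mean of $w^0$. We regard tensors on $M$ as $N\times N$ matrices vanishing on normal vectors, so that they can be integrated.

For each $k$-simplex $\sigma$, single out a vertex, whose new position we call $x_\sigma$. Give each edge $e$ the weight
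$$m_\sigma(e)=\big(1-d_{P_0}(e,\sigma)/(Rh)\big)_+ .$$
The *patch* of $\sigma$ is the union of the simplexes having an edge of positive weight. For a quadratic form $Q$ on $T_{x_\sigma}M$, let $\beta_\sigma[Q]$ be the Regge tensor whose value on the edge $ab$ is $m_\sigma(ab)\,Q(x_b-x_a,x_b-x_a)$.

On a simplex with an edge $e$, we have $\beta_\sigma[Q]=m_\sigma(e)Q+O(|Q|/R)$. So the linear map
$$Q\mapsto\Big(\int_M\beta_\sigma[Q]\Big)\Big|_{T_{x_\sigma}M}$$
equals $V(\mathrm{id}+O(1/R))$, with $V$ of order $(Rh)^k$. Fix $R$ large enough that this map is invertible. Then fix $R'$ so large that, at every stage $j$, a patch with a vertex within $h_j$ of $p$ has all its vertices in $B(p,R'h_j)$.

Choose $Q_\sigma$ so that the integral of
$$w_\sigma=w^0\mathbf 1_\sigma+\beta_\sigma[Q_\sigma]$$
vanishes on $T_{x_\sigma}M$. Tangent spaces vary by $O(h)$ over the patch, so
$$|w_\sigma|\le Ch^2,\qquad\Big|\int_Mw_\sigma\Big|\le Ch^{k+3}. \tag{3.3}$$

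Let $P$ be the mesh whose metric is the chord metric plus $\sum_\sigma\beta_\sigma[Q_\sigma]$. Its strain is $O(h^2)$, and $w=\sum_\sigma w_\sigma$. For small $\alpha$ and $c$, its edge lengths and regularity are as required.

**Lemma 3.3.** *Fix $\sigma$ and $j\ge1$. Let $p\in\mathcal N_j$ be nearest to the position of the chosen vertex of $\sigma$ after $j-1$ stages. Freeze all the variables except $u=U_{j,p}$. Then $H(y)$ has density at most $Cs_j^{-k}$ for each $y$ in the patch, and*
$$|\mathbb E\,w_\sigma(x)|\le Ch^{k+3}s_j^{-k-1},\qquad\forall x\in M .$$

*Proof.* The vertices of the patch are located at $x_a=\Psi(y_a+u)$. Here $\Psi=\Theta_{>j}\circ\pi$, and the $y_a$ are fixed points within $Ch$ of one another. For $y$ with barycentric coordinates $\lambda_a$,
$$H_u(y)=\pi\Big(\sum_a\lambda_a\Psi(y_a+u)\Big).$$
By (3.2), the derivative of this map in $u$ is close to the inclusion of $T_pM$. So $u\mapsto H_u(y)$ is bi-Lipschitz, which gives the bound on the density. Its Jacobian $J_1(u,y)$ varies by $O(h/h_j)$ when $y$ ranges over the patch and $u$ moves by $O(h)$.

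Let $J_2(u,y)$ be the Jacobian in $y$, with respect to the volume of $P_0$, and let $W(u,y)=w_\sigma(H_u(y))$. Describe the patch by $x_\sigma$ and by the rescaled positions $\xi_a=h^{-1}\exp_{x_\sigma}^{-1}x_a$. On each simplex, all the rescaled quantities in the construction are smooth functions of $(x_\sigma,\xi,\lambda,h)$, up to and including $h=0$. This is also true of $h^{-2}w^0$, since $w^0=O(h^2)$ for every nondegenerate configuration. So $h^{-2}W$ and $J_2$ have bounded derivatives in $(x_\sigma,\xi)$. By (3.2), $(x_\sigma,\xi)$ is $C/h_j$-Lipschitz in $u$. Therefore
$$|\partial_uW|\le Ch^2/h_j,\qquad|\partial_uJ_2|\le C/h_j .$$

Fix $x$, and let $u(y)$ be the solution of $H_u(y)=x$ with $|u|<s_j$, when there is one. The map $y\mapsto u(y)$ is injective and Lipschitz, with Jacobian $J_2/J_1$. Hence
$$\mathbb E\,w_\sigma(x)=\int f_j(u(y))\,W(u(y),y)\,\frac{J_2(u(y),y)}{J_1(u(y),y)}\,dy .$$
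Fix one value $u_0=u(y_0)$; if there is none, the integral is zero. All the values $u(y)$ are within $Ch$ of $u_0$.

If $u_0$ is within a large multiple of $h$ of the sphere $|u|=s_j$, then $f_j(u(y))=O(hs_j^{-k-1})$, and the claim follows. Otherwise $u(y)$ exists on the whole patch. We may then replace $u(y)$ by $u_0$, and $J_1$ by $J_1(u_0,y_0)$, with an error $O(h^{k+2}s_j^{-k}\cdot h/s_j)$. What remains is $O(s_j^{-k})$ times the value of $\int_Mw_\sigma$ at $u=u_0$, and (3.3) applies. ∎

### 3.4 Concentration

*Proof of Proposition 3.2.* Let $\mathcal F_j$ be generated by the variables of levels $\ge j$. Given $\mathcal F_{j+1}$, each patch is located to within $Cs_j$. So at most $C(s_j/h)^k$ patches can cover a given point $x$. By Lemma 3.3, for any fixed family $\mathcal S$ of simplexes,
$$\Big|\mathbb E\Big[\sum_{\sigma\in\mathcal S}w_\sigma(x)\,\Big|\,\mathcal F_{j+1}\Big]\Big|\le Ch^3/s_j . \tag{3.4}$$
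This also holds for $j=0$, by (3.3).

Let $Z=\int_{\gamma_z[0,t]}w$ and $Z_j=\mathbb E[Z\mid\mathcal F_j]$. Then $Z_1=Z$, and (3.4) gives $Z_{J+1}=\mathbb EZ=O(h^{5/2})$.

Condition on $\mathcal F_{j+1}$. The variable $U_{j,p}$ affects only those $w_\sigma$ for which $\sigma$ is initially within $Ch_j$ of $p$. These tensors are supported in the ball $B(\Theta_{>j}p,Ch_j)$. Let $t_p$ be the time that the curve spends in this ball. Then $t_p\le Ch_j$, and $\sum_pt_p\le C$ by bounded overlap.

By (3.4) at level $j-1$, changing $U_{j,p}$ changes $Z_j$ by at most $Ct_ph^3/s_{j-1}$. The squares of these bounds sum to at most
$$Ch^6h_j/s_{j-1}^2\le Ch^5j^42^{-j}.$$
The bounded differences inequality [11] gives, for all real $\lambda$,
$$\mathbb E\big[e^{\lambda(Z_j-Z_{j+1})}\mid\mathcal F_{j+1}\big]\le\exp\big(C\lambda^2h^5j^42^{-j}\big).$$
Iterating over $j$, we find that $Z-\mathbb EZ$ is sub-Gaussian with variance parameter $Ch^5$. This proves the first bound in (3.1).

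For the second bound, condition on $\mathcal F_2$. At most $C\ell/h$ hinges can contribute to $S(\eta)$. Cover such a hinge by $C(h/\eta)^{k-2}$ balls of radius $\eta$, and cover the part of $\gamma$ that it can reach by $Ch/\eta$ such balls. By the density bound in Lemma 3.3, the hinge contributes with probability at most
$$C(h/\eta)^{k-1}(\eta/h)^k=C\eta/h .$$
These events split into a bounded number of independent families, since each depends only on the nearby variables $U_{1,p}$. By Chernoff's bound, at most $C(\eta\ell/h^2+\log(1/h))$ of them occur, with the required probability. Each contributes $|\kappa_F|\le Ch^2$. ∎

## 4 Lower bound

### 4.1 Reduction to an X-ray transform

**Theorem 4.1.** *If $M$ is not flat, then for every $A$ there is $c>0$ such that every $(h,A)$-regular mesh with $h\le c$ has $\operatorname{err}(P)\ge ch^{5/2}$.*

We first replace an arbitrary approximation by a placement.

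**Lemma 4.2.** *Let $f$ be a $\delta'$-approximation with $h^3\le\delta'\le h^{5/2}$. Then $x_a=f(a)$ is a placement with strain at most $C\delta'/h$, and $|d_P-d_M|\le C\delta'$ everywhere.*

*Proof.* By Lemma 2.1, this is a placement with small strain. Let $\epsilon$ be the larger of $h^2$ and that strain. For an edge $ab$, use the chart along the geodesic from $x_a$ through $x_b$, with $\ell=2Ah$. The edge is the segment from $(0,0)$ to some $(t,0)$, and its length is at most $t+\chi(t,0)$.

A shortest path from $a$ to $b$ stays in $T$, where $|\nabla\chi|\le C\epsilon$. By (2.2), the edge length exceeds $d_P(a,b)$ by at most $C\epsilon^2h$. Since $d_P(a,b)=|x_a-x_b|+O(\delta')$, we get $\epsilon\le C\delta'/h+C\epsilon^2$. Hence $\epsilon\le C\delta'/h$.

Now let $y$ lie in a $k$-simplex. The points $f(y)$ and $H(y)$ have the same distances to its vertices $x_a$, up to $O(\delta')$. Subtracting squared distances in normal coordinates gives
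$$\langle f(y)-H(y),x_a-x_b\rangle=O(h\delta')$$
for all its edges. By regularity, $|f(y)-H(y)|\le C\delta'$. ∎

It is thus enough to consider a placement for which
$$|d_P-d_M|\le\delta,\qquad\epsilon=\delta/h,\qquad h^3\le\delta\le Ch^{5/2}, \tag{4.1}$$
and to show that $\delta\ge ch^{5/2}$. We measure the curvature of the mesh by
$$\Lambda=\Big(h^{k-4}\sum_F\kappa_F^2\Big)^{1/2}.$$

For $v$ in the unit tangent bundle $SM$, let $\gamma^v$ be the geodesic with initial velocity $v$. Let $r\le r_0$ be the constant of Lemma 4.5 below. Fix a nonzero, smooth, even function $\zeta\ge0$ supported in $(-r/2,r/2)$, and define
$$Iw(v)=\int\zeta(t)\,w(\dot\gamma^v(t),\dot\gamma^v(t))\,dt .$$
We write $\|\cdot\|$ for the $L^2$ norm with respect to the Liouville measure on $SM$.

**Proposition 4.3.** *Under (4.1), $\|Iw\|\le C\delta(1+\Lambda)$.*

**Proposition 4.4.** *Under (4.1), if $M$ is not flat, then $\|Iw\|\ge ch^{5/2}(1+\Lambda)$.*

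*Proof of Theorem 4.1.* Combine the two propositions and cancel $1+\Lambda$. ∎

### 4.2 Bounding the transform from above

**Lemma 4.5.** *There are constants $B\ge1$ and $r>0$ such that the following holds under (4.1). If $\ell\in[h,r]$, $\eta=B\sqrt{\delta\ell}$ and $S(\eta)\le\delta/\eta$, then $|\int_{\gamma[0,\ell]}w|\le C\delta$.*

*Proof.* Take $B\ge B_0$ and $r=\min(r_0,1/B)$. We have $\eta/h\to0$ as $h\to0$. So $\epsilon=o(\delta/\eta)$, and also $\epsilon^2=o(\delta)$. Lemma 2.5 gives
$$|\chi(t,z)|\le C\big(\delta+\ell G(t)^2\big),\qquad t\in[0,\ell],\quad|z|\le\eta/2. \tag{4.2}$$
Insert this in Lemma 2.4(b), and use Lemma 2.4(a) to move forward by up to $2h$. For $t\le t'\le\min(t+h,\ell)$, we obtain
$$G(t')\le\max\Big\{G(t),\ \frac{C_2}{\eta}\big(\delta+\ell G(t)^2\big)\Big\},$$
with $C_2$ independent of $B$.

Fix $B\ge2C_2$. If $G(t)\le2C_2\delta/\eta$, then $\ell G(t)^2\le\delta$, and so $G(t')\le2C_2\delta/\eta$. Since $G(0)\le C\epsilon$, induction gives $\ell G(\ell)^2\le\delta$. Conclude with (4.2) and Lemma 2.4(c). ∎

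*Proof of Proposition 4.3.* The transform $Iw$ is a superposition of the integrals over $\gamma^v[-s,s]$ for $s<r/2$, with weight $-\zeta'(s)$. It suffices to bound the norm of each of these.

Call a segment of length $\ell\ge2h$ *bad* if it violates the hypothesis $S(\eta)\le\delta/\eta$ of Lemma 4.5. Starting from $\gamma^v[-s,s]$, bisect bad segments until none is left. Each final segment contributes $O(\delta)$ to the integral. This follows from Lemma 4.5, or from $|w|\le C\delta/h$ if the segment is shorter than $2h$. So
$$\Big|\int_{\gamma^v[-s,s]}w\Big|\le C\delta\Big(1+\sum_\ell n_\ell(v)\Big),$$
where $n_\ell(v)$ is the number of bad dyadic segments of length $\ell$.

Fix $\ell$ and the corresponding $\eta$. Let $E_F$ be the $3\eta$-neighborhood of the hinge $F$, and put
$$E=\bigcup_FE_F,\qquad \varkappa=\sum_F|\kappa_F|\mathbf 1_{E_F}.$$
A geodesic that passes within $2\eta$ of $F$ spends time at least $\eta$ in $E_F$. Thus the integral of $\varkappa$ over a bad segment, extended by $2h$ at both ends, exceeds $\delta$. Consequently,
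$$n_\ell(v)\le\frac C\delta\int_{-r}^r\varkappa(\gamma^v(t))\,dt .$$
Apply the Cauchy–Schwarz inequality in $t$, then the invariance of the Liouville measure, then polar coordinates. This gives
$$\|n_\ell\|^2\le\frac C{\delta^2}\int_M\varkappa(x)^2\int_Ed_M(x,y)^{1-k}\,dy\,dx .$$

The volume of $E\cap B(x,\rho)$ is $O(\rho^k)$ for $\rho\le\eta$, is $O(\eta^2\rho^{k-2})$ for $\eta\le\rho\le h$, and is $O(\eta^2h^{-2}\rho^k)$ for $\rho\ge h$. So the inner integral is $O(\eta+\eta^2/h^2)$, which is $O(\eta^2/h^2)$ because $\eta\ge h^2$. Moreover,
$$\int\varkappa^2\le C\eta^2h^{k-2}\sum_F\kappa_F^2=C\eta^2h^2\Lambda^2 .$$
Therefore $\|n_\ell\|\le C\eta^2\Lambda/\delta\le C\ell\Lambda$. Sum over the dyadic lengths $\ell$. ∎

### 4.3 Bounding the transform from below

**Lemma 4.6.** *Let $\mathcal D$ be a second-order differential operator from functions to symmetric 2-tensors, whose principal symbol at each $\xi$ is a tensor on $\xi^\perp$. Then for smooth $\psi$,*
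$$|\langle w,\mathcal D\psi\rangle|\le C\|Iw\|\,\|\psi\|_{H^{5/2}}+C\|w\|_{L^2}\|\psi\|_{H^1}.$$

*Proof.* We use the standard description of the normal operator of the X-ray transform; see [15]. For a symmetric tensor field $a$,
$$I^*Ia(x)=\int_{S_xM}\int(\zeta*\zeta)(t)\,a(\dot\gamma^v(t),\dot\gamma^v(t))\,dt\ v\otimes v\,dv .$$
The geodesics involved are shorter than the injectivity radius. In the variable $u=\exp_x^{-1}y$, the kernel is $|u|^{-k-3}$ times a smooth function whose leading term is a positive multiple of $u^{\otimes4}$. So $I^*I$ is a classical pseudodifferential operator of order $-1$, with principal symbol
$$a\mapsto c\,|\xi|^{-1}\int_{S_xM\cap\xi^\perp}a(v,v)\,v\otimes v\,dv .$$

This symbol preserves the symmetric tensors on $\xi^\perp$ and is positive definite on them. Inverting it there, we can write $\mathcal D=I^*I\mathcal Q+\mathcal R$, with $\mathcal Q$ of order 3 and $\mathcal R$ of order 1. Then
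$$\langle w,\mathcal D\psi\rangle=\langle Iw,I\mathcal Q\psi\rangle+\langle w,\mathcal R\psi\rangle .$$
Finally, $\|I\mathcal Q\psi\|^2=\langle I^*I\mathcal Q\psi,\mathcal Q\psi\rangle\le C\|\psi\|_{H^{5/2}}^2$. ∎

*Proof of Proposition 4.4.* We begin with a local formula. Take a chart as in Section 2.2. Let $\phi$ be a bump function supported within $h$ of the origin, with $i$th derivatives $O(h^{-i})$, and regard it as a function on $M$ through $\varphi$. Let $\mathcal D_0$ be the principal part of $\mathcal D$, with coefficients frozen at the origin. By the condition on the symbol, $\mathcal D_0\phi$ is divergence-free.

Lemma 2.2 gives
$$w=(\mathrm I-g)+DX+DX^\top+\beta\circ(\mathrm{id}+X)+O(h^2\epsilon).$$
In $\langle w,\mathcal D\phi\rangle$, freezing the coefficients and the volume form costs $O(\epsilon h^{k-1})$. The terms in $DX$ then integrate to zero. Removing $X$ from the argument of $\beta$ costs $O(\epsilon h^k)$, by a change of variables. Since $\epsilon\le Ch^{3/2}$, we arrive at
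$$\langle w,\mathcal D\phi\rangle=\int\langle\beta,\mathcal D_0\phi\rangle-(\mathcal D_0^*g)(0)\int\phi+O(h^{k+1/2}). \tag{4.3}$$

*Testing at the hinges.* Take $\mathcal D\psi=\nabla^2\psi-(\operatorname{tr}\nabla^2\psi)g$. For each hinge $F$, use a chart centered at its barycenter. Let $\phi_F$ be a bump of radius $ch$ that is radial about the image of that barycenter under $\Phi$. Choose its profile so that $\int\phi_F=0$ and $\int_F\phi_F=h^{k-2}$. By (4.3) and Lemma 2.3,
$$\langle w,\mathcal D\phi_F\rangle=2h^{k-2}\kappa_F+O(h^{k+1/2}).$$
Let $\psi=\sum_Fh^{-2}\kappa_F\phi_F$. There are $O(h^{-k})$ hinges, so $\langle w,\mathcal D\psi\rangle=2\Lambda^2+O(h^{1/2}\Lambda)$. By bounded overlap and interpolation, $\|\psi\|_{H^s}\le C\Lambda h^{-s}$ for $0\le s\le3$. Lemma 4.6 now gives
$$\Lambda\le Ch^{-5/2}\|Iw\|+Ch^{1/2}. \tag{4.4}$$

*Testing inside the simplexes.* Since $M$ is not flat, there are a ball $O$ and smooth vector fields $e_1,e_2$ on $M$ that are orthonormal on $O$ and span planes whose sectional curvature is bounded away from zero there. Writing $\psi_{ij}=\nabla^2\psi(e_i,e_j)$, take
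$$\mathcal D\psi=\psi_{12}(e_1\otimes e_2+e_2\otimes e_1)-\psi_{11}\,e_2\otimes e_2-\psi_{22}\,e_1\otimes e_1 .$$
Its symbol is $(\xi(e_1)e_2-\xi(e_2)e_1)^{\otimes2}$, so Lemma 4.6 applies. In a chart centered in $O$,
$$(\mathcal D_0^*g)(0)=\big(2\partial_1\partial_2g_{12}-\partial_1^2g_{22}-\partial_2^2g_{11}\big)(0)$$
is twice that sectional curvature.

At least $ch^{-k}$ of the $k$-simplexes lie in $O$. Put a bump of integral $h^k$ well inside each, and let $\psi$ be their sum. The first term of (4.3) vanishes for each bump, because $\beta$ is constant on its support. So $|\langle w,\mathcal D\psi\rangle|\ge c$, while $\|\psi\|_{H^s}\le Ch^{-s}$. Lemma 4.6 gives
$$1\le Ch^{-5/2}\|Iw\|+Ch^{1/2}. \tag{4.5}$$
Adding (4.4) and (4.5) proves the proposition for small $h$. ∎

## 5 Discussion

The bounds (1.2) and (1.3) differ by a factor $\sqrt{\log(1/h)}$, which comes from a union bound over geodesics. We do not know whether it can be removed.

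The meshes of Theorem 3.1 are specified by their edge lengths, and we do not claim that they embed in the ambient space with straight simplexes. Their construction uses knowledge of $M$, so it does not conflict with the information bound of [2].

Some restriction on the shape of the simplexes is needed in Corollary 1.2 when $k\ge3$. Indeed, let $M$ be the product of a curved two-dimensional surface and a flat torus. Apply Theorem 3.1 to the surface, and take the product with a fixed triangulation of the torus. This gives a mesh with $n$ long, thin simplexes and error $O(n^{-5/4}\sqrt{\log n})$. No such example exists for $k=2$, where we expect the regularity assumption to be unnecessary. Our proof does not cover this, because Proposition 4.4 does not control the curvature carried by very small triangles.

**Conjecture 5.1.** If $M$ is a two-dimensional surface that is not flat, then every polyhedral surface $P$ with $n$ triangles has $\operatorname{err}(P)\ge c\,n^{-5/4}$, where $c>0$ depends only on $M$.
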